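# GROUP AVERAGING FOR BRIDGE SAMPLING WITH INDEPENDENT DRAWS: A SHARP ORDERING AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kong, McCullagh, Meng and Nicolae proved that averaging over a larger symmetry group of the baseline measure never increases the variance of importance sampling with independent draws. When more than one distribution is sampled, their comparison is only asymptotic. We give a finite-sample comparison for the maximum likelihood estimator of a ratio of two normalizing constants. The draws are independent and may come from the two densities or from any number of mixtures of them, so optimal bridge sampling is included. Under the usual support condition, enlarging the group decreases the fifth power of the estimator in the increasing convex order. With one sampled distribution the first power suffices, which recovers the earlier theorem. With common supports we also obtain exact risk comparisons for a class of two-sided losses. We then show that five is the smallest exponent valid for all these designs, and that averaging can increase the variance of the bridge sampling estimator. If an arbitrary third density is sampled, no exponent is valid.

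*Key words and phrases.* Bennett acceptance ratio; Bridge sampling; Increasing convex order; Invariance; Log-concavity; Normalizing constants; Warp transformations.

## 1. INTRODUCTION AND SUMMARY

**1.1. Symmetry and the estimation of normalizing constants.** Let $q_1,q_2$ be non-negative functions on a $\sigma$-finite measure space $(\Gamma,\mathcal A,\mu)$. Write $c_r=\int q_r\,d\mu\in(0,\infty)$ and $dP_r=c_r^{-1}q_r\,d\mu$. Computing a Bayes factor, a likelihood ratio with missing data, or a free energy difference amounts to estimating $\gamma=c_2/c_1$. Importance sampling does this with draws from $P_1$. Bridge sampling (Bennett, 1976; Meng and Wong, 1996) also uses draws from $P_2$, and can be far more accurate.

Kong et al. (2003) obtained both methods by maximizing a likelihood in which $\mu$ is the parameter. If $\mu$ is known to be invariant under a group $\mathcal G$, the estimator keeps its form, with each $q_r$ replaced by $\bar q_r(x)=\operatorname{ave}_{g\in\mathcal G}q_r(gx)$. We ask in what sense this replacement is certain to help for a given number of draws.

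**1.2. The likelihood estimator under a mixture design.** A *mixture design* is a fixed vector $t\in[0,1]^n$ other than $(1,\ldots,1)$. The draws $x_1,\ldots,x_n$ are independent, and $x_j$ has density proportional to
$$(1-t_j)q_1+t_jq_2 .$$
Let $k$ be the number of distinct $t_j$. For $\zeta>0$ put
$$m(\zeta)=\sum_{j=1}^n\frac{t_j\zeta}{1-t_j+t_j\zeta},\qquad N(\zeta)=n-m(\zeta).$$
In terms of the weights $w_i=q_2(x_i)/q_1(x_i)$, the likelihood equations of Vardi (1985) and Kong et al. (2003) reduce to one equation for $\zeta=\hat c_2/\hat c_1$:
$$S(\zeta)\equiv\sum_{i=1}^n\frac{w_i}{\zeta N(\zeta)+m(\zeta)w_i}=1. \tag{1.1}$$

The design $t=0$ gives the importance sampling estimator $n^{-1}\sum_iw_i$. A common value $t_j\in(0,1)$ gives the ratio of two importance sampling estimators with a mixture as trial density. The *two-sample design*, with $n_1\ge1$ zeros and $n_2\ge1$ ones, has $N=n_1$ and $m=n_2$, and gives the optimal bridge sampling estimator.

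For $w\in[0,\infty)^n$ we define
$$\hat\gamma(w)=\inf\{\zeta>0:S(\zeta)\le1\}.$$
The function $\zeta N(\zeta)$ is positive and strictly increasing, and $m(\zeta)$ is non-decreasing. Hence $S$ is strictly decreasing unless $w=0$. For every $\zeta>0$, therefore, $\hat\gamma-\zeta$ has the sign of $S(\zeta)-1$. It follows that:

- $\hat\gamma$ is symmetric in $w$ and jointly continuous in $(t,w)$;
- $\min_iw_i\le\hat\gamma\le\max_iw_i$;
- $\hat\gamma$ is strictly increasing in each weight when the other weights are positive.

Thus $\hat\gamma$ is the root of (1.1) whenever there is one. Otherwise it takes the boundary value zero, which requires some weight to vanish.

**1.3. Earlier comparisons, and what is added here.** The closest result is Theorem 2.1 of Kong, McCullagh, Meng and Nicolae (2007). For $t=0$ and nested finite groups, it shows that the larger group gives the smaller variance for every $n$, and it identifies the case of equality. The proof is by Rao–Blackwellization, using the linearity of the estimator in the weights. For several sampled distributions, that paper compares Fisher informations.

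Later work compares divergences or bounds the error. Wang, Jones and Meng (2022) show that their Warp-U transformation reduces every $f$-divergence, and hence the asymptotic variance of bridge sampling. Pozza, Zanella and Durante (2026) order $f$-divergences along nested equivalence relations in the setting of posterior approximation. Micaletto (2026) proves finite-sample Bernstein and Berry–Esseen bounds for bridge sampling in terms of the overlap of the two densities. Averaging increases that overlap, but a better upper bound does not order the actual risks. We know of no earlier finite-sample ordering of those risks.

Theorem 2.1 below gives such an ordering for every mixture design, with any $k$ and any $n$. It allows compact groups and, more generally, arbitrary nested $\sigma$-fields. Convex orders have been used to compare other Monte Carlo methods by Goldstein, Rinott and Scarsini (2011) and Andrieu and Vihola (2016), and our use of Jensen's inequality one coordinate at a time is standard. The new ingredient is a curvature bound for the root of (1.1), proved in Section 3, which is uniform in the design and the data. Section 4 shows that the exponent in the theorem cannot be lowered, that the ordering cannot be replaced by a variance comparison, and that the restriction on the design cannot simply be removed.

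## 2. A FINITE-SAMPLE IMPROVEMENT FOR BRIDGE SAMPLING

**2.1. Symmetrized weights.** Let $\mathcal B\subset\mathcal A$ be a $\sigma$-field on which $P_2\ll P_1$, and define
$$w^{\mathcal B}=\gamma\,\frac{dP_2|_{\mathcal B}}{dP_1|_{\mathcal B}} .$$

The main example is as follows. Let a compact group $\mathcal G$ act measurably on $\Gamma$ and preserve $\mu$, and let $\mathcal B$ consist of the invariant sets. With $\bar q_r$ the Haar average, Fubini's theorem gives $\int_Bq_r\,d\mu=\int_B\bar q_r\,d\mu$ for $B\in\mathcal B$. Absolute continuity on $\mathcal B$ then says that $\bar q_2$ vanishes almost everywhere on $\{\bar q_1=0\}$, and
$$w^{\mathcal B}=\bar q_2/\bar q_1 .$$
Inserting these weights in (1.1) gives the maximum likelihood estimator $\hat\gamma^{\mathcal G}$ under the invariant sub-model. A larger group has a smaller $\sigma$-field, and the trivial group gives the original estimator.

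**2.2. The comparison.** Given $\mathcal B_1\subset\mathcal B_2$, write $w^{(r)}=w^{\mathcal B_r}$ and
$$\hat\gamma_r=\hat\gamma\big(w^{(r)}(x_1),\ldots,w^{(r)}(x_n)\big),\qquad r=1,2.$$

**Theorem 2.1.** *Let $\mathcal B_1\subset\mathcal B_2$ be sub-$\sigma$-fields of $\mathcal A$, for example the invariant $\sigma$-fields of compact groups $\mathcal G_1\supset\mathcal G_2$ preserving $\mu$. Assume that $P_2\ll P_1$ on $\mathcal B_2$, and that $x_1,\ldots,x_n$ are independent draws from a mixture design. Let $a\ge5$, or let $a\ge1$ if $k=1$. Then, for every non-decreasing convex $f:[0,\infty)\to\mathbb R$,*
$$E f(\hat\gamma_1^{\,a})\le E f(\hat\gamma_2^{\,a}). \tag{2.1}$$
*If $f$ is strictly convex and the right side is finite, equality holds if and only if $w^{(1)}=w^{(2)}$ almost surely under $P_1$.*

Take $t=0$, $a=1$ and $f(x)=x^2$. Both estimators are then unbiased, so we recover the variance inequality and the equality condition of Kong et al. (2007) for non-negative $q_2$.

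The proof uses the polynomial
$$\Pi(w)=\frac1{n!}\sum_{\pi}\prod_{i=1}^n\big(1-t_{\pi(i)}+t_{\pi(i)}w_i\big),$$
where the sum is over permutations. It is symmetric, non-negative on $[0,\infty)^n$, and affine in each coordinate. The following fact is proved in Section 3.

**Proposition 2.2.** *For every mixture design and every $a$ as in Theorem 2.1, the function $\Pi(w)\hat\gamma(w)^a$ is convex in each coordinate separately on $[0,\infty)^n$.*

*Proof of Theorem 2.1.* We may take $f(0)=0$. Put $F(w)=\Pi(w)f(\hat\gamma(w)^a)\ge0$, and let $E_1$ denote expectation when all draws come independently from $P_1$.

On $\mathcal B_r$, the law of $x_j$ has density $(1-t_j+t_jw^{(r)})/(1-t_j+t_j\gamma)$ with respect to $P_1$. Since $\hat\gamma$ is symmetric, we may average the product of these densities over permutations. This gives
$$Ef(\hat\gamma_r^{\,a})=\frac{E_1F\big(w^{(r)}(x_1),\ldots,w^{(r)}(x_n)\big)}{\prod_j(1-t_j+t_j\gamma)}. \tag{2.2}$$

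Next we show that $F$ is separately convex. Fix $w_2,\ldots,w_n$, and regard $\Pi$, $\hat\gamma$ and $F$ as functions of $u=w_1$. Let $u=\sigma u_0+(1-\sigma)u_1$, with $0<\sigma<1$ and $u_0\ne u_1$. If $\Pi(u)=0$, the convexity inequality is trivial. Otherwise put $\omega=\sigma\Pi(u_0)/\Pi(u)$. Because $\Pi$ is affine, Proposition 2.2 says that
$$\hat\gamma(u)^a\le\omega\,\hat\gamma(u_0)^a+(1-\omega)\,\hat\gamma(u_1)^a .$$
Applying $f$ and multiplying by $\Pi(u)$ gives
$$F(u)\le\sigma F(u_0)+(1-\sigma)F(u_1). \tag{2.3}$$
If $w_2,\ldots,w_n$ are positive, then $\hat\gamma(u_0)\ne\hat\gamma(u_1)$, and $\Pi>0$ on $[0,\infty)$ because some $t_j<1$. In that case (2.3) is strict for strictly convex $f$.

By the definition of the weights, $w^{(1)}=E_1(w^{(2)}\mid\mathcal B_1)$. In the numerator of (2.2), replace $w^{(2)}(x_i)$ by $w^{(1)}(x_i)$ for $i=1,\ldots,n$ in turn. By independence and the conditional Jensen inequality, no replacement increases the expectation. This proves (2.1).

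Finally, let $f$ be strictly convex and the right side of (2.1) finite. Since $E_1w^{(2)}=\gamma>0$, the weights $w^{(2)}(x_2),\ldots,w^{(2)}(x_n)$ are all positive with positive probability. The first replacement is therefore a strict decrease unless $w^{(1)}=w^{(2)}$ almost surely. The converse follows from (2.2). □

Theorem 2.1 controls overestimation. Interchanging the two densities controls underestimation, and together they compare two-sided risks.

**Corollary 2.3.** *In the setting of Theorem 2.1, suppose also that $P_1\ll P_2$ on $\mathcal B_2$ and that $t\ne0$. Put $\Delta_r=\log(\hat\gamma_r/\gamma)$. If $\ell:\mathbb R\to[0,\infty)$ is twice continuously differentiable, with $\ell(0)=0$ and $\ell''\ge5|\ell'|$, then*
$$E\ell(\Delta_1)\le E\ell(\Delta_2). \tag{2.4}$$
*In particular this holds for $\ell(x)=\cosh(5x)-1$. Moreover,*
$$E\Delta_1^2\le E\Delta_2^2+\tfrac53E\big(|\Delta_2|^3e^{5|\Delta_2|}\big). \tag{2.5}$$

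*Proof.* On $[0,\infty)$ the function $\ell'(x)e^{-5x}$ starts at zero and is non-decreasing. Hence $\ell(\max(x,0))$ is a non-decreasing convex function of $e^{5x}$, and (2.1) applies to it.

Interchanging $q_1$ and $q_2$ replaces $t_j$ by $1-t_j$ and each weight by its reciprocal. It also replaces $\hat\gamma$ by $1/\hat\gamma$, because (1.1) is equivalent to $\sum_i\zeta/(\zeta N+mw_i)=1$ when $m,N>0$. Thus (2.1) also applies to $\ell(\min(x,0))$. Adding the two inequalities gives (2.4).

For (2.5), use $\ell(x)=\frac2{25}(e^{5|x|}-1-5|x|)$, which lies between $x^2$ and $x^2+\frac53|x|^3e^{5|x|}$. □

**2.3. Consequences for practice.** The fifth moment of the bridge sampling estimator is finite under mild conditions. Consider a two-sample design, and suppose that the weight has a finite moment of order $\eta\in(0,1]$ under $P_2$. If fewer than $n_2$ weights exceed $b$, then
$$S(\zeta)\le\frac{n_2-1}{n_2}+\frac{nb}{n_1\zeta},$$
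so $\hat\gamma\le nn_2b/n_1$. Each weight exceeds $b$ with probability $O(b^{-\eta})$. Hence $E\hat\gamma^5<\infty$ once $\eta n_2>5$. The comparison is therefore informative in many problems where importance sampling has infinite variance.

The theorem also covers stochastic transformations. Suppose that $P_2\ll P_1$, and that each draw $x$ is passed independently through one fixed Markov kernel to produce $x'$. On the space of pairs $(x,x')$, take $\mathcal B_2$ to be the full $\sigma$-field and $\mathcal B_1=\sigma(x')$. Then $\hat\gamma_2$ is the original estimator, and $\hat\gamma_1$ is the estimator built from the transformed densities. The Warp-U transformation of Wang, Jones and Meng (2022) applies such a kernel to a target and to a mixture approximating it. When that mixture is chosen independently of the draws, (2.1) gives a finite-sample counterpart of their asymptotic comparison.

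## 3. CONVEXITY OF THE ESTIMATOR IN ONE WEIGHT

We now prove Proposition 2.2. Convexity is preserved under pointwise limits, and $\Pi\hat\gamma^a$ is continuous in $(t,w)$. We may therefore assume that $0<t_j<1$ and $w_i>0$ for all $i,j$. A design with $k=1$ is approximated by designs with $k=1$.

Put $y_j=t_j/(1-t_j)$, $u=w_1$ and $z=(w_2,\ldots,w_n)$. Let $e_l$ be the $l$th elementary symmetric function, and set $d_l=e_l(y)/\binom nl$ for $0\le l\le n$, with $d_l=0$ otherwise. Up to a positive factor depending only on $t$,
$$\Pi=\sum_ld_le_l(w)=A+Bu,\qquad A=\sum_ld_le_l(z),\quad B=\sum_ld_{l+1}e_l(z).$$
Write $\kappa=B/A$.

**3.1. An inequality for symmetric functions.** We use two classical facts. First, for a positive vector $x$ of length $h$, the sequence $e_l(x)/\binom hl$ is log-concave, and hence so is $e_l(x)$. These are Newton's inequalities (Hardy, Littlewood and Pólya, 1952, Theorem 51). Second, the convolution of two finite positive log-concave sequences is log-concave (Hoggar, 1974).

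Consequently, if $(b_l)$ is positive and log-concave on a finite interval of integers and zero elsewhere, then
$$\Big\{\sum_lb_le_l(x)\Big\}\Big\{\sum_lb_{l+2}e_l(x)\Big\}\le\Big\{\sum_lb_{l+1}e_l(x)\Big\}^2. \tag{3.1}$$

**Lemma 3.1.** *Let $n\ge2$, and put*
$$\xi=1+\sum_{i=2}^n\frac{\kappa w_i}{1+\kappa w_i},\qquad \rho=\frac{\xi}{\kappa(n+1-\xi)}.$$
*Then*
$$\sum_{j=1}^n\frac{\rho y_j}{1+\rho y_j}\le\xi .$$

*Proof.* Choose two subsets $I,J$ of $\{1,\ldots,n\}$, of a common random size $L$, with probability proportional to
$$\binom nL^{-1}\prod_{i\in I}w_i\prod_{j\in J}y_j .$$

Fix $i\ge2$, and let $F_h=\sum_ld_{l+h}e_l(z_{-i})$, where $z_{-i}$ omits $w_i$. The odds of $i\in I$ are $w_iF_2/F_1$ given $1\in I$, and $w_iF_1/F_0$ given $1\notin I$. By (3.1),
$$\frac{F_2}{F_1}\le\kappa=\frac{F_1+w_iF_2}{F_0+w_iF_1}\le\frac{F_1}{F_0}.$$
Converting odds to probabilities and summing over $i$ gives
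$$E(L\mid1\in I)\le\xi\le1+E(L\mid1\notin I). \tag{3.2}$$

Given $1\in I$, the probability of $J$ is proportional to $b_{|J|}\prod_{j\in J}y_j$, where
$$b_l=\frac{e_{l-1}(z)}{\binom nl}=\frac ln\cdot\frac{e_{l-1}(z)}{\binom{n-1}{l-1}},\qquad1\le l\le n,$$
and $b_l=0$ otherwise. This sequence is log-concave. Fix $j$ and let $K_h=\sum_lb_{l+h}e_l(y_{-j})$. The conditional odds of $j\in J$ are $y_jK_1/K_0$. By (3.1),
$$\frac{K_1}{K_0}\ge\frac{K_1+y_jK_2}{K_0+y_jK_1}
=\frac{\sum_lb_{l+1}e_l(y)}{\sum_lb_le_l(y)}
=\frac1B\sum_{l=0}^{n-1}d_le_l(z)\frac{l+1}{n-l}
=\frac1\kappa E\Big(\frac{L+1}{n-L}\,\Big|\,1\notin I\Big).$$
The function $(l+1)/(n-l)$ is increasing and convex on $[0,n)$. By Jensen's inequality and the second half of (3.2), the last expression is at least $\rho$. Thus
$$P(j\in J\mid1\in I)\ge\frac{\rho y_j}{1+\rho y_j}.$$
Summing over $j$ and using the first half of (3.2) completes the proof. □

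**3.2. Fitted and exact label probabilities.** From now on $m$ and $N$ are evaluated at $\hat\gamma$. Define
$$s=\frac{\hat\gamma N}m,\qquad\phi_i=\frac{w_i}{s+w_i},\qquad\psi_j=\frac{\hat\gamma y_j}{1+\hat\gamma y_j},\qquad p=\frac{Bu}{A+Bu}.$$
Equation (1.1) states that $\sum_i\phi_i=\sum_j\psi_j=m$. Write $\phi=\phi_1$, $v_i=\phi_i(1-\phi_i)$ and $v=v_1$, and put
$$H=\sum_{i\ge2}v_i,\qquad V=v+H,\qquad W=\sum_j\psi_j(1-\psi_j),\qquad D=\frac{mN}n .$$
By concavity of $x(1-x)$, both $\alpha=V/D$ and $\beta=W/D$ lie in $(0,1]$.

Regard each draw as carrying a latent label, according to whether it came from $P_1$ or $P_2$. Then $p$ is the probability, given the pooled sample, that the point with weight $u$ has label 2, while $\phi$ is the fitted value of that probability. For a two-sample design, $p$ is an inclusion probability in rejective sampling, and its asymptotic closeness to $\phi$ is due to Hájek (1964). We need a one-sided finite-sample bound for all mixture designs. Comparing a ratio of coefficients with a tilted mean, as we do through Lemma 3.1, is an idea found in Darroch (1964) and Pitman (1997).

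**Lemma 3.2.** *We have $(\phi-p)\{W+(1-\beta)H\}\le v$. If $k=1$, then $p=\phi$ and $\beta=1$.*

*Proof.* Put $r=\kappa s$. Then
$$p=\frac{r\phi}{1-\phi+r\phi},\qquad\phi-p=\frac{v(1-r)}{1-\phi+r\phi}. \tag{3.3}$$
If all $y_j$ are equal, then $\kappa=y_1$, $s=1/y_1$ and $W=D$. This settles $k=1$, and in particular $n=1$. The inequality is also trivial when $r\ge1$. So assume $n\ge2$ and $r<1$. We must prove
$$(1-r)\{W+(1-\beta)H\}\le1-\phi+r\phi. \tag{3.4}$$

Let $\delta=\xi-m$. Since
$$\frac{\kappa w_i}{1+\kappa w_i}=\frac{r\phi_i}{1-\phi_i+r\phi_i}\le\phi_i-(1-r)v_i,$$
we have
$$\delta\le1-\phi-(1-r)H. \tag{3.5}$$
Set
$$\lambda=\frac\rho{\hat\gamma}=\frac{N(m+\delta)}{rm(N+1-\delta)}.$$
Lemma 3.1 gives
$$m+\delta\ge\sum_j\frac{\lambda\psi_j}{1-\psi_j+\lambda\psi_j}
=m+\sum_j\frac{(\lambda-1)\psi_j(1-\psi_j)}{1-\psi_j+\lambda\psi_j}
\ge m+W(1-\lambda^{-1}). \tag{3.6}$$
The last step holds on either side of $\lambda=1$, because each denominator lies between $1$ and $\lambda$.

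*Case 1: $\delta\le0$.* Then $\lambda\le1$ by (3.6), so $x\mapsto\lambda x/(1-x+\lambda x)$ is convex on $[0,1]$. Jensen's inequality and the first inequality in (3.6) give $m+\delta\ge n\lambda m/(N+\lambda m)$. Equivalently,
$$\frac{\lambda m}N\le\frac{m+\delta}{N-\delta}.$$
Substituting for $\lambda$ and cancelling $m+\delta=\xi>0$, we obtain
$$r\ge\frac{N-\delta}{N+1-\delta}\ge\frac N{N+1}.$$
Also $W+(1-\beta)H\le D\le N$. The left side of (3.4) is therefore at most $(1-r)N\le r\le1-\phi+r\phi$.

*Case 2: $\delta>0$.* By (3.5), $\delta\le1-\phi<1$. Substituting for $\lambda$ and using $W=\beta mN/n$ gives
$$W(1-\lambda^{-1})=(1-r)W+r\beta\Big\{\delta-\frac{\delta^2+m^2/n}{m+\delta}\Big\}\ge(1-r)W-r\beta(1-\delta).$$
Hence $(1-r)W\le\delta+r\beta(1-\delta)$ by (3.6). By (3.5), $(1-r)H\le1-\phi-\delta$. The left side of (3.4) is thus at most
$$(1-\beta)(1-\phi)+\beta\{\delta+r(1-\delta)\}.$$
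The expression in braces increases with $\delta$, so it is at most $1-\phi+r\phi$. This proves (3.4). □

**3.3. The curvature bound.**

*Proof of Proposition 2.2.* Keep $z$ and $t$ fixed. By the implicit function theorem applied to (1.1), $\theta=\log\hat\gamma$ is a smooth function of $u$ with positive derivative. We use $\theta$ as the variable, and write primes for derivatives with respect to it.

For any smooth $h$, the second derivative of $(A+Bu)h(p)$ with respect to $u$ equals $A^2B^2(A+Bu)^{-3}\,d^2h/dp^2$. Also
$$\frac{d^2e^{a\theta}}{dp^2}=\frac{ae^{a\theta}}{(p')^2}(a-R),\qquad R=\frac{p''}{p'}. \tag{3.7}$$
It therefore suffices to show that $R\le5$, and that $R\le1$ when $k=1$.

From $\psi_j'=\psi_j(1-\psi_j)$ we get $m'=W$, and so
$$(\log s)'=1-\frac WN-\frac Wm=1-\beta .$$
Thus $\phi_i'=-(1-\beta)v_i$ for $i\ge2$. Since $\sum_i\phi_i=m$,
$$\phi'=W+(1-\beta)H.$$
Put $Q=\phi'+(1-\beta)v=W+(1-\beta)V$. Differentiating $\operatorname{logit}p=\operatorname{logit}\phi+\log s+\log\kappa$ gives $p'=p(1-p)Q/v$. Taking the logarithmic derivative, with $v'=(1-2\phi)\phi'$, yields
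$$R=(1-2p)(1-\beta)+\frac{2(\phi-p)\phi'}v+\frac{Q'}Q. \tag{3.8}$$

The first term is at most 1. The second is at most 2 by Lemma 3.2. For the third, differentiate $Q=W+V-WV/D$ to obtain
$$Q'=(1-\alpha)W'+(1-\beta)V'+\alpha\beta D'.$$
The three derivatives satisfy
$$W'=\sum_j\psi_j(1-\psi_j)(1-2\psi_j)\le W,\qquad D'=(1-2m/n)W\le W,$$
$$V'=(1-2\phi)\phi'-(1-\beta)\sum_{i\ge2}v_i(1-2\phi_i)\le W+2(1-\beta)V.$$
Consequently
$$Q'\le(2-\alpha-\beta+\alpha\beta)W+2(1-\beta)^2V\le2Q,$$
and $R\le1+2+2=5$.

If $k=1$, then $\beta=1$, $p=\phi$ and $Q=W$ identically. In that case $R=W'/W\le1$. □

## 4. LIMITS OF THE IMPROVEMENT

In this section a *problem* consists of a finite set $\Gamma$ with counting measure, functions $q_r\ge0$ with $P_2\ll P_1$, and a group $\mathcal G$ of permutations of $\Gamma$. We compare $\hat\gamma^{\mathcal G}$ with the unaveraged estimator $\hat\gamma$, always with independent draws. The proofs are in the Appendix.

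**4.1. The exponent and the variance.** One might hope that a smaller exponent would do, or that the variance is ordered as it is for importance sampling. Both hopes fail already for two samples.

**Theorem 4.1.** *Consider two-sample designs.*

*(a) For each $0<a<5$ there is an $n_0$ with the following property. Whenever $n_1,n_2\ge n_0$, there are a problem and a threshold $\zeta>\gamma$ such that*
$$E\big\{(\hat\gamma^{\mathcal G})^a-\zeta^a\big\}_+>E\big\{\hat\gamma^a-\zeta^a\big\}_+ .$$

*(b) For every $n_1\ge1$ and $n_2\ge2$, there is a problem in which $\hat\gamma^{\mathcal G}$ has strictly larger variance and strictly larger mean squared error than $\hat\gamma$.*

*(c) For every fixed $n_1=n_2\ge1$, the ratio $\operatorname{Var}(\log\hat\gamma^{\mathcal G})/\operatorname{Var}(\log\hat\gamma)$ is unbounded over problems with positive $q_1,q_2$.*

These problems depend on the sample sizes, so there is no conflict with the Fisher information comparison for a fixed problem.

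**4.2. An unrestricted third density.** Now let $n_s\ge1$ draws be taken from each of $k\ge3$ arbitrary unnormalized densities $q_1,\ldots,q_k$. Let $\hat\gamma$ be the maximum likelihood estimator of $c_2/c_1$ from all the draws (Vardi, 1985; Kong et al., 2003). As before, it is zero when the supremum of the likelihood is approached only as $c_2/c_1\to0$.

**Theorem 4.2.** *Fix $k\ge3$ and $n_1,\ldots,n_k\ge1$.*

*(a) For every continuous strictly increasing $f$ on $(0,\infty)$, there is a problem with positive $q_s$ in which $Ef(\hat\gamma^{\mathcal G})>Ef(\hat\gamma)$. Hence (2.1) fails for every exponent $a>0$.*

*(b) Suppose $n_1=1$. For every continuous loss $\ell$ on $[0,\infty)$ that is strictly increasing on $[1,\infty)$, there is a problem in which $E\ell(\hat\gamma^{\mathcal G}/\gamma)>E\ell(\hat\gamma/\gamma)$.*

Theorem 2.1 allows any number of sampled densities, provided that they are mixtures of the two whose constants are compared. Theorem 4.2 shows that a single density outside that family can destroy the ordering.

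## 5. REMAINING QUESTIONS

Five is the best exponent common to all mixture designs, but we have not found the best exponent for each individual design. Nor have we characterized the individual losses for which (2.4) always holds; the condition $\ell''\ge5|\ell'|$ is only shown to be sufficient. Finally, independence is used both in (2.2) and in the replacement argument, so Markov chain draws would require a different proof.

## APPENDIX: PROOFS OF THEOREMS 4.1 AND 4.2

*Proof of Theorem 4.1.* Here $m=n_2$ and $\Pi=e_m(w)/\binom nm$. For (a) and (b), take four points with
$$q_1=\big((1-\eta)(1-\epsilon),\ (1-\eta)\epsilon,\ \eta/2,\ \eta/2\big),\qquad q_2/q_1=(0,1,u_0,u_1).$$
Let $\mathcal G$ exchange the last two points. Averaging replaces $u_0$ and $u_1$ by their midpoint $\bar u$, and $\gamma=(1-\eta)\epsilon+\eta\bar u$.

For a function $f$, let $F_h(u)$ be the value of $\Pi f(\hat\gamma)$ when the weights consist of $u$, $h$ ones and $n-1-h$ zeros. Put
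$$\Lambda_h=F_h(\bar u)-\tfrac12\{F_h(u_0)+F_h(u_1)\}.$$
The change of measure (2.2) gives, as $\eta\to0$ with everything else fixed,
$$Ef(\hat\gamma^{\mathcal G})-Ef(\hat\gamma)=n\eta\sum_{h=0}^{n-1}\binom{n-1}h\epsilon^{h-m}(1-\epsilon)^{n-1-h}\Lambda_h+O(\eta^2). \tag{A.1}$$
If the first non-zero $\Lambda_h$ is positive, we can make (A.1) positive by taking $\epsilon$ small and then $\eta$ small.

(a) Fix an integer $j$ with $2\le j\le n_1$. Put
$$h_*=m+j-1,\qquad\zeta=(j-\tfrac32)/n_1,\qquad f(x)=(x^a-\zeta^a)_+ .$$
With $h$ ones, $\hat\gamma\to(h-m)_+/n_1$ as $u\to0$. For small $u$, therefore, $F_h=0$ when $h<h_*$, while $F_{h_*}=\Pi\hat\gamma^a-\zeta^a\Pi$.

The differentiation leading to (3.7) and (3.8) applies to this last configuration, with $W=\beta=0$ and $Q=V$. The zero weights contribute nothing. Here $\kappa=m/j$. As $u\to0$, we have $\phi,p\to0$, $s\to(j-1)/m$, and $\phi_i\to m/h_*$ at each unit weight. Using (3.3),
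$$\frac{\phi-p}v\to\frac1j,\qquad\phi'=H\to\frac{m(j-1)}{h_*},\qquad\frac{Q'}Q\to\frac{2m}{h_*}.$$
Hence
$$R\to1+\frac m{m+j-1}\Big(4-\frac2j\Big).$$
Given $a<5$, choose $j$ with $5-2/j>a$. The limit then exceeds $a$ for all sufficiently large $m$, whatever the value of $n_1\ge j$. By (3.7), $F_{h_*}$ is strictly concave for small $u>0$. Choosing distinct $u_0,u_1$ in that range gives $\Lambda_{h_*}>0$, with all earlier $\Lambda_h$ zero. Also $\gamma<\zeta$ for small $\epsilon$ and $\eta$.

(b) Take $f(x)=x^2$. For $h<m$ we have $\hat\gamma=0$. For $h=m$, equation (1.1) becomes
$$ms^2=u\{1-(m-1)s\},\qquad s=n_1\hat\gamma/m .$$
Thus $s$ is an analytic function of $\sqrt u$ near zero, and $F_m(u)$ is a positive multiple of
$$(1+mu)s^2=\frac um-(m-1)\Big(\frac um\Big)^{3/2}+O(u^2).$$
This expansion may be differentiated term by term. Since $m\ge2$, the function $F_m$ is strictly concave for small $u>0$, and we choose $u_0,u_1$ there.

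By (A.1), the difference of second moments is $\eta\{C+O(\epsilon)\}+O(\eta^2)$, with $C>0$ independent of $\epsilon$. Taking $f(x)=x$ shows that the coefficient of $\eta$ in the difference of means stays bounded as $\epsilon\to0$. At $\eta=0$ we have $\gamma=\epsilon$, and both means are $O(\epsilon)$ by (2.2), since $\hat\gamma>0$ requires at least $m+1$ unit weights. The differences of variances and of mean squared errors are therefore also $\eta\{C+O(\epsilon)\}+O(\eta^2)$, which proves (b).

By continuity, the strict inequalities in (a) and (b) persist when the weight zero is replaced by a small positive number. They do not depend on the boundary convention for $\hat\gamma$.

(c) Let $0<\epsilon<1$. Call a point *low* if $(q_1,q_2)=(1,\epsilon)$ and *high* if $(q_1,q_2)=(\epsilon,1)$. Let a cyclic group of order three have two orbits. One consists of two low points and one high point, and the other of one low point and two high points. Then $\gamma=1$.

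Outside an event of probability at most $n\epsilon$, all draws from $P_1$ are low and all draws from $P_2$ are high, in which case $\hat\gamma=1$. Since $\epsilon\le\hat\gamma\le1/\epsilon$ always,
$$0<\operatorname{Var}(\log\hat\gamma)\le n\epsilon\log^2\epsilon\longrightarrow0 .$$
The averaged weights are $(1+2\epsilon)/(2+\epsilon)$ and its reciprocal. Each orbit contains the whole sample with probability at least $3^{-n}$, and $\hat\gamma^{\mathcal G}$ then equals the weight of that orbit. Hence $\operatorname{Var}(\log\hat\gamma^{\mathcal G})$ stays bounded away from zero. □

*Proof of Theorem 4.2.* Take four points $o,o',b,b'$, at which the vector $q=(q_1,\ldots,q_k)$ has the values
$$q(o)=(1,\ldots,1),\qquad q(o')=(M,0,\ldots,0),\qquad q(b)=\eta u,\qquad q(b')=\eta u',$$
where $u,u'\in(0,\infty)^k$. Let $\mathcal G$ exchange $b$ and $b'$. For (a), take $M=0$ and delete $o'$.

Suppose that one draw falls at $b$ and all others at $o$. With $\tau=\eta\mu(\{b\})/\mu(\{o\})$, the likelihood of a measure supported on these two points is proportional to $\tau\prod_s(1+\tau u_s)^{-n_s}$. Maximizing gives
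$$\hat\gamma=\frac{1+\tau u_2}{1+\tau u_1},\qquad\text{where}\quad\sum_s\frac{n_s\tau u_s}{1+\tau u_s}=1. \tag{A.2}$$

We choose distinct $u,u'$ that both give $\tau=1$ and the same value $\zeta_0<1$ in (A.2). To do so, take $0<u_2<u_1$ small, and put $\zeta_0=(1+u_2)/(1+u_1)$. Move slightly along the line $1+u_2=\zeta_0(1+u_1)$ to obtain $(u_1',u_2')$. For each vector, choose a common value of the remaining coordinates so that $\tau=1$. This is possible because $k\ge3$.

After averaging, (A.2) applies with $\bar u=(u+u')/2$. Strict concavity of $x/(1+x)$ gives $\sum_sn_s\bar u_s/(1+\bar u_s)>1$, so now $\tau<1$. The ratio $(1+\tau\bar u_2)/(1+\tau\bar u_1)$ is strictly decreasing in $\tau$ and equals $\zeta_0$ at $\tau=1$. Hence the averaged estimate is some $\zeta_1>\zeta_0$. Neither value depends on $\eta$ or $M$.

Now compare the two estimators on the same draws.

- With probability at least a positive multiple of $\eta$, one draw is in $\{b,b'\}$ and all others are at $o$. The estimate then rises from $\zeta_0$ to $\zeta_1$.
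- If all draws are at $o$, both estimates equal one.
- In (b), if the single draw from $P_1$ is at $o'$, the likelihood increases strictly with $\mu(\{o'\})$, and both estimates are zero.
- All other outcomes have total probability $O(\eta^2)$. On them, both estimates are weighted averages of values of $q_2/q_1$ on $\{o,b,b'\}$, so they lie in a fixed compact subset of $(0,\infty)$.

Letting $\eta\to0$ proves (a). For (b), first choose $M$ so that $(1+M)\zeta_0>1$. Since $\gamma\to1/(1+M)$, the increase of the loss in the first case tends to $\ell((1+M)\zeta_1)-\ell((1+M)\zeta_0)>0$, and the same argument applies. □
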